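# ε-SUBDIFFERENTIAL AND ε-MONOTONICITY BEYOND ASPLUND SPACES

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Fréchet ε-subdifferential, fuzzy sum rule, mean-value inequality, ε-monotonicity, convex function, weakly metrizable sphere, Kadec norm, renorming.

## 1. INTRODUCTION

The calculus of Fréchet subgradients depends on the geometry of the underlying space. Fabian [1] proved a fuzzy sum rule in Asplund spaces, and Mordukhovich and Shao [2] developed in those spaces the theory of the limiting subdifferential. Jofré, Luc and Théra [3] took limits of Fréchet ε-subgradients with ε held fixed. For the resulting operator $\hat\partial_\varepsilon f$ they obtained, in Asplund spaces, a sum rule and a representation of the Clarke subdifferential. They also showed that, on a space with a Fréchet smooth renorm, a locally Lipschitz function is $2\varepsilon$-convex when $\hat\partial_\varepsilon f$ is ε-monotone. This work was continued in [4, 5].

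The Asplund hypothesis appears to be optimal, since the rules of Fréchet calculus characterize it [1, 6]. Every non-Asplund space has an equivalent rough norm ([7], Section I.5), and for any given ε some negative multiple of that norm has no Fréchet ε-subgradient at all. In such spaces one usually turns to other subdifferentials [8, 9]; see also [10] for ε-differentiability in Asplund generated spaces. However, each of these counterexamples works only for a bounded range of ε. A $k$-Lipschitz function has Fréchet ε-subgradients everywhere once $\varepsilon\ge k$, and the construction of [3] allows such values. We ask how far the results of [3] extend when all of them are used.

In the second section we answer this question for the calculus on separable spaces. Subtracting the support function of $\varepsilon B^*$ from that of the Fréchet ε-subdifferential and letting $\varepsilon\to\infty$ produces a subdifferential $\partial^S$. We prove that the fuzzy sum rule, the mean-value inequality and the representation of the Clarke subdifferential hold for $\partial^S$ *if and only if the unit sphere is weakly metrizable*. By comparison, a separable space is Asplund if and only if its unit *ball* is weakly metrizable. The new class contains $\ell^1$, and it contains every separable space after renorming. On each separable space outside the class we construct a concave Lipschitz function for which all three rules fail. We also determine exactly the directions in which the operators $\hat\partial_\varepsilon f$ detect the increase of $f$.

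The last section concerns ε-monotonicity. Suppose that the separable subspaces of a Banach space have weakly metrizable spheres, as happens for any Kadec norm. We show that a lower semicontinuous function is then convex if and only if $\hat\partial_\varepsilon f$ is ε-monotone for every $\varepsilon>0$. Examples mark the limits of this criterion. It holds on $C(K)$ exactly when $K$ is scattered, and on a σ-finite $L^1(\mu)$ exactly when $\mu$ is purely atomic. It fails on $\ell^\infty$ *for every equivalent norm*. For general spaces we give a sufficient condition and, in the separable case, a necessary one, but not a characterization.

The passage from smooth functions to calculus and convexity follows Borwein and Preiss [11], Zagrodny [12], and [4, 9, 13]. Our geometric condition is a separation property by balls, related to those in [14, 15]. Weakly metrizable spheres have been studied in renorming theory [16]. A different convexity criterion in Banach spaces, based on the metric slope, appears in [17].

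## 2. FRÉCHET ε-SUBDIFFERENTIALS FOR LARGE ε: DEFINITIONS AND CALCULUS

Let $X\ne\{0\}$ be a real Banach space with closed unit ball $B$, unit sphere $S$ and dual ball $B^*$. Functions $f:X\to\mathbb R\cup\{+\infty\}$ are assumed proper, and their subdifferentials are empty outside $\operatorname{Dom}f$. For $\varepsilon\ge0$, the relation $x^*\in\partial^F_\varepsilon f(x)$ means that for each $\eta>0$ there is $r>0$ with

$$f(x+h)\ge f(x)+\langle x^*,h\rangle-(\varepsilon+\eta)\|h\|\qquad\text{for all }h\in rB.\tag{2.1}$$

As in [3], $\hat\partial_\varepsilon f(x)$ consists of the weak\* limits of sequences $x_n^*\in\partial_\varepsilon^Ff(x_n)$ with $x_n\to x$ and $f(x_n)\to f(x)$. From (2.1),

$$\partial^F_\alpha f(x)+\partial^F_\beta g(x)\subset\partial^F_{\alpha+\beta}(f+g)(x),\qquad \partial^F_\alpha f(x)+\beta B^*\subset\partial^F_{\alpha+\beta}f(x).\tag{2.2}$$

We write $\partial^{\rm Fen}$ and $\partial^\uparrow$ for the Fenchel and Clarke subdifferentials. The set $\partial^{\rm Dini}f(x)$ consists of the $p\in X^*$ such that

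$$\langle p,v\rangle\le f^-(x;v):=\liminf_{u\to v,\ t\downarrow0}\frac{f(x+tu)-f(x)}t\qquad\text{for all }v\in X.$$

For subsets of $X^*$, "lim sup" denotes the sequential weak\* upper limit.

*Definition 2.1.* For $x\in\operatorname{Dom}f$ and $v\in X$ put

$$f^\flat(x;v):=\sup\{\langle x^*,v\rangle-\varepsilon\|v\|\mid\varepsilon\ge0,\ x^*\in\partial_\varepsilon^Ff(x)\},$$

where $\sup\emptyset=-\infty$. For a nonempty norm closed set $\Sigma\subset S$ put

$$\partial^\Sigma f(x):=\{p\in\partial^{\rm Dini}f(x)\mid\langle p,v\rangle\le f^\flat(x;v)\text{ for all }v\in\Sigma\}.$$

We shall use $\Sigma=S$ and $\Sigma=\{v\}$. Since $f^\flat\le f^-$, the Dini requirement is redundant when $\Sigma=S$. Thus $\partial^Sf(x)$ is determined by the sets $\partial^F_\varepsilon f(x)$ alone. By (2.2), a Fréchet subgradient $p$ satisfies $p+\varepsilon B^*\subset\partial^F_\varepsilon f(x)$ for every ε. The relation $p\in\partial^Sf(x)$ says that the corresponding inequality between support functions holds in each direction, up to an error that vanishes as $\varepsilon\to\infty$.

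Call a convex Lipschitz function $g$ *Σ-smooth* if $\partial^\Sigma(-g)(x)\ne\emptyset$ for every $x$. Its directional derivative at $x$ is then majorized by a linear functional. Hence $g$ is Gâteaux differentiable and $\partial^\Sigma(-g)(x)=\{-g'(x)\}$. We need the following facts.

(i) If $f$ is convex, then $\partial^\Sigma f=\partial^{\rm Fen}f$.

(ii) $\partial^\Sigma(f+x^*)=\partial^\Sigma f+x^*$ for $x^*\in X^*$.

(iii) If $g$ is Σ-smooth and $f+g$ has a finite local minimum at $x$, then $-g'(x)\in\partial^\Sigma f(x)$.

(iv) Σ-smoothness is preserved by translations, positive dilations, positive multiples, finite sums, and pointwise convergent series with summable Lipschitz constants.

All but the statement on series are immediate from the definitions and (2.2). For a series, a $k$-Lipschitz remainder lowers $(-g)^\flat(x;v)$ and $(-g)^-(x;v)$ by at most $k\|v\|$, and $k$ can be made arbitrarily small.

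*Definition 2.2.* The set Σ is *countably tested* if there is a countable $D\subset X^*$ such that every net in $B$ converging to a point of Σ pointwise on $D$ converges weakly to that point.

LEMMA 2.3. Let $X$ be separable.

(1) $\{v\}$ is countably tested if and only if $v$ has a countable base of weak neighbourhoods in $B$.

(2) $S$ is countably tested if and only if it is weakly metrizable.

(3) Σ is countably tested if and only if there is a sequence $\{z_n^*\}$ in $X^*$ such that

$$\langle p,v\rangle=\sup_n\big(\langle z_n^*,v\rangle-\|z_n^*-p\|\big)\qquad\text{for all }p\in B^*,\ v\in\Sigma.\tag{2.3}$$

*Proof.* Assertion (1) holds because a basic weak neighbourhood involves only finitely many functionals.

If $D$ tests $S$, the weak topology of $S$ is that of pointwise convergence on $D$, so it is metrizable. Conversely, suppose $S$ is weakly metrizable. Being separable, it has a countable base, so countably many functionals generate its weak topology. Add a countable 1-norming subset of $B^*$ to obtain $D$. If $h_\alpha\in B$ converges to $v\in S$ on $D$, then $\|h_\alpha\|\to1$. Therefore $h_\alpha/\|h_\alpha\|$ converges to $v$ on $D$, hence weakly, and so does $h_\alpha$. This proves (2).

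Suppose that $D$ tests Σ. We may assume that its span $Z$ separates the points of $X$. Fix $p\in B^*$, and let θ equal $p$ on $B$ and $+\infty$ elsewhere. This function is convex, bounded below, and $\sigma(X,Z)$-lower semicontinuous at each $v\in\Sigma$. By the Fenchel–Moreau theorem it agrees at $v$ with its biconjugate for the pairing of $X$ with $Z$. Since $\theta^*(z^*)=\|z^*-p\|$, any norm dense sequence in $Z$ satisfies (2.3).

Conversely, assume (2.3), and let $h_\alpha\in B$ converge to $v\in\Sigma$ on $\{z_n^*\}$. The inequalities $\langle p,h_\alpha\rangle\ge\langle z_n^*,h_\alpha\rangle-\|z_n^*-p\|$ give $\liminf\langle p,h_\alpha\rangle\ge\langle p,v\rangle$ for every $p\in B^*$. Applying this to $\pm p$ gives weak convergence. ■

### 2.1. *The sum rule and the mean-value inequality*

In this subsection $X$ is separable and Σ is countably tested. We use the Borwein–Preiss principle in the following form ([18], Theorem 2.5.2).

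PROPOSITION 2.4. Let $F$ be lower semicontinuous and bounded below on a closed bounded subset $W$ of a Banach space. Let $\omega\ge0$ be continuous and even, with $\omega(0)=0$, and suppose that $\omega(h)\to0$ implies $h\to0$. Let $\{\delta_i\}_{i\ge0}$ be positive and summable. If $\kappa>0$ and $F(\bar w)\le\inf_WF+\kappa<\infty$, there are $w,w_0,w_1,\ldots\in W$ such that

$$\delta_0\,\omega(w-\bar w)\le\kappa,\qquad F(w)\le F(\bar w),$$

and $w$ minimizes $F+\sum_i\delta_i\,\omega(\cdot-w_i)$ on $W$.

The smooth functions we need come from an adaptation of the classical construction of dual locally uniformly rotund norms ([7], Chapter II).

LEMMA 2.5. There are even, convex, 1-Lipschitz, Σ-smooth functions $\varphi_j$, $j\ge1$, with $\varphi_j(0)=0$ and $\varphi_j\ge\|\cdot\|-1/j$.

*Proof.* Take $\{z_n^*\}$ as in (2.3) and $\{u_n\}$ dense in $B$. Define

$$\Phi(p):=\sum_nc_n\big(\|p-z_n^*\|^2+\|p+z_n^*\|^2+\langle p,u_n\rangle^2\big),$$

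with $c_n>0$ so small that $\Phi\le1$ on $B^*$. As Φ is weak\* lower semicontinuous, we may put

$$\psi(x):=\min_{p\in B^*}\big(\langle p,x\rangle+\Phi(p)\big).$$

This function is concave, even and 1-Lipschitz. Moreover $\psi(0)\ge0$ and $\psi\le1-\|\cdot\|$.

Let $p$ be a minimizer for $x$. Let $y_k\to x$, and let $p_k$ be a minimizer for $y_k$. Using $(p+p_k)/2$ as a competitor for $x$, we obtain

$$\frac{\Phi(p)+\Phi(p_k)}2-\Phi\Big(\frac{p+p_k}2\Big)\le\frac{\psi(y_k)-\psi(x)+\langle p_k,x-y_k\rangle}2\le\|y_k-x\|.$$

For each $n$, the left side is at least

$$\frac{c_n}4\Big[\big(\|p_k-z_n^*\|-\|p-z_n^*\|\big)^2+\langle p_k-p,u_n\rangle^2\Big].$$

Thus $p_k\to p$ weak\*, and $\|p_k-z_n^*\|\to\|p-z_n^*\|$ for every $n$. Now

$$\psi(y_k)-\psi(x)\ge\langle p_k,y_k-x\rangle\ge\langle z_n^*,y_k-x\rangle-\|p_k-z_n^*\|\,\|y_k-x\|.$$

Since $\{y_k\}$ was arbitrary, the first inequality shows that $p\in\partial^{\rm Dini}\psi(x)$. The second shows that $z_n^*\in\partial_\varepsilon^F\psi(x)$ for $\varepsilon=\|p-z_n^*\|$. By (2.3), $p\in\partial^\Sigma\psi(x)$. The functions $\varphi_j(x):=(\psi(0)-\psi(jx))/j$ have the required properties. ■

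The next result is the counterpart of Fabian's rule ([3], Proposition 2.16).

THEOREM 2.6. Let $X$ be separable and Σ countably tested. Let $f$ be lower semicontinuous, $g:X\to\mathbb R$ locally Lipschitz, and $x^*\in\partial^F_\varepsilon(f+g)(x)$ with $\varepsilon\ge0$. For each $\eta>0$ there are $y,z\in x+\eta B$ such that $|f(y)-f(x)|\le\eta$ and

$$x^*\in\partial^\Sigma f(y)+\partial^\Sigma g(z)+(\varepsilon+\eta)B^*.$$

*Proof.* By (ii) we may assume $x^*=0$. The function $\rho:=\sum_j2^{-j}\varphi_j$ is even, 1-Lipschitz and Σ-smooth. Since each $\varphi_j$ is nonnegative, $\inf_{\|h\|\ge t}\rho(h)>0$ for all $t>0$.

Put $\varepsilon':=\varepsilon+\eta/2$ and $m:=(f+g)(x)$. Choose a closed ball $U$ centred at $x$ on which $g$ is $k$-Lipschitz and $f+g+\varepsilon'\|\cdot-x\|\ge m$. On $U\times U$ define

$$F_n(y,z):=f(y)+g(z)+\varepsilon'\varphi_n(y-x)+n\rho(y-z).$$

Then $F_n(x,x)=m$ and

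$$F_n(y,z)\ge m-\varepsilon'/n+n\rho(y-z)-k\|y-z\|.$$

Hence $\inf F_n\to m$.

Apply Proposition 2.4 at $(x,x)$, with $\omega(y,z)=\rho(y)+\rho(z)$ and fixed weights of sum $\eta/4$. We obtain $(y_n,z_n)\to(x,x)$ such that $F_n(y_n,z_n)\le m$ and $(y_n,z_n)$ minimizes

$$F_n(y,z)+\Delta_n(y)+\Gamma_n(z).$$

By (iv), $\Delta_n$ and $\Gamma_n$ are Σ-smooth and $\eta/4$-Lipschitz. From $f(y_n)\le m-g(z_n)$ and lower semicontinuity we get $f(y_n)\to f(x)$.

For large $n$ both points are interior to $U$. Put $q_n:=n\rho'(y_n-z_n)$ and apply (iii) in each variable, using that ρ is even:

$$-q_n-\varepsilon'\varphi_n'(y_n-x)-\Delta_n'(y_n)\in\partial^\Sigma f(y_n),\qquad q_n-\Gamma_n'(z_n)\in\partial^\Sigma g(z_n).$$

The sum of these two functionals has norm at most $\varepsilon+\eta$. ■

THEOREM 2.7. Let $X$ be separable and Σ countably tested. Let $f$ be lower semicontinuous, $a\in\operatorname{Dom}f$, $b\ne a$, and let $r\le f(b)$ be real. There are $c\in[a,b[$, $x_n\to c$ and $p_n\in\partial^\Sigma f(x_n)$ such that

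$$\liminf\langle p_n,c-x_n\rangle\ge0,\qquad\liminf\langle p_n,b-a\rangle\ge r-f(a).\tag{2.4}$$

*Proof.* After subtracting a linear functional, we may assume $r=f(a)\le f(b)$. Then $f$ attains its minimum over $[a,b]$ at some $c\ne b$. Let $d$ be the distance to $[a,b]$. By compactness and lower semicontinuity, $f$ is bounded below on a neighbourhood $U=\{d\le\tau\}$ of the segment, and $\inf_U(f+nd)\to f(c)$.

Ekeland's principle gives $w_n\to c$ and $\varepsilon_n\to0$ such that $0\in\partial^F_{\varepsilon_n}(f+nd)(w_n)$ for large $n$. By Theorem 2.6 and (i), there are $x_n,y_n\in w_n+n^{-2}B$ and

$$p_n\in\partial^\Sigma f(x_n),\qquad q_n\in\partial^{\rm Fen}(nd)(y_n),\qquad\|p_n+q_n\|\to0.$$

We have $\|q_n\|\le n$ and $\langle q_n,c-y_n\rangle\le0$. Thus $\langle q_n,c-x_n\rangle\le2/n$, which gives the first inequality.

For large $n$, a nearest point to $y_n$ in $[a,b]$ differs from $b$. Therefore $d(y_n+t(b-a))\le d(y_n)$ for small $t>0$. It follows that $\langle q_n,b-a\rangle\le0$, which gives the second inequality. ■

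COROLLARY 2.8. If $X$ is separable, Σ is countably tested and $f:X\to\mathbb R$ is locally Lipschitz, then

$$\partial^\uparrow f(x)=\mathrm{cl}^*\mathrm{conv}\,\limsup_{y\to x}\partial^\Sigma f(y).\tag{2.5}$$

*Proof.* Dini subgradients are Clarke subgradients. Since $\partial^\uparrow f$ has a closed graph and convex weak\* compact values, the right side is contained in the left.

Given $v\ne0$, choose $a_k\to x$ and $t_k\downarrow0$ such that $(f(a_k+t_kv)-f(a_k))/t_k$ tends to the Clarke derivative $f^\uparrow(x;v)$. Theorem 2.7 gives $y_k\to x$ and $p_k\in\partial^\Sigma f(y_k)$ with $\liminf\langle p_k,v\rangle\ge f^\uparrow(x;v)$. The sequence $\{p_k\}$ is bounded, so it has a weak\* convergent subsequence. Hence both sides of (2.5) have the same support function. ■

### 2.2. *A concave function with thin ε-subdifferentials*

We now show that the hypothesis on Σ cannot be weakened. For an infimum of linear functionals, an ε-subgradient forces a slice of the defining set into a ball.

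LEMMA 2.9. Let $K\subset X^*$ be nonempty and bounded, and let $f(x):=\inf_{q\in K}\langle q,x\rangle$. If (2.1) holds, then

$$\{q\in K\mid\langle q,x\rangle<f(x)+\eta r\}\subset x^*+(\varepsilon+2\eta)B^*.$$

*Proof.* For $q$ in the slice and $\|h\|=r$, combine $\langle q,x+h\rangle\ge f(x+h)$ with (2.1). This gives $\langle x^*-q,h\rangle\le(\varepsilon+2\eta)r$. ■

THEOREM 2.10. Let $X$ be separable, and suppose that Σ is not countably tested. There are $\delta>0$ and a nonempty weak\* compact set $K\subset B^*$ such that $f(x):=\min_{q\in K}\langle q,x\rangle$ has the following property. For every $x\in X$ there are $p\in K$ and $v\in\Sigma$ with

$$f(x)=\langle p,x\rangle,\qquad f^\flat(x;v)\le\langle p,v\rangle-\delta.\tag{2.6}$$

In particular $\partial^\Sigma f(x)=\emptyset$, and

$$\langle x^*-y^*,v\rangle\le2\varepsilon-\delta\qquad\text{for all }\varepsilon\ge0\text{ and }x^*,y^*\in\partial^F_\varepsilon f(x).\tag{2.7}$$

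*Proof.* Give $P:=B^*\times\Sigma$ the product of the weak\* and norm topologies. This is a Polish space; fix a complete metric on it. Call $E\subset P$ *δ-small* if there is $z^*\in X^*$ such that

$$\langle z^*,u\rangle-\|z^*-q\|\ge\langle q,u\rangle-\delta\qquad\text{for all }(q,u)\in E.\tag{2.8}$$

If $P$ were a countable union of $1/m$-small sets for every $m$, the corresponding functionals would satisfy (2.3). By Lemma 2.3 we can therefore fix $\delta>0$ such that $P$ is not a countable union of δ-small sets.

Let $G$ be the union of all open subsets of $P$ that are countable unions of δ-small sets. By the Lindelöf property, $G$ is itself such a union. Thus $F:=P\setminus G$ is nonempty and closed, and no nonempty relatively open subset of $F$ is δ-small.

We next find a compact set with the same property. Each inequality in (2.8) defines a weak\* closed set of functionals $z^*$. By compactness, a set that is not δ-small therefore has, for each $n$, a finite subset on which (2.8) fails for every $z^*\in nB^*$.

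Start with a singleton $A_0\subset F$. Given the finite set $A_{n-1}$, choose for each $a\in A_{n-1}$ such a finite subset $A(a,n)$ of the open ball in $F$ with centre $a$ and radius $2^{-n}$. Put

$$A_n:=A_{n-1}\cup\bigcup_{a\in A_{n-1}}A(a,n),\qquad F_0:=\overline{\bigcup_nA_n}.$$

Every point of $F_0$ is within $2^{-n}$ of $A_n$, so $F_0$ is compact. A nonempty relatively open subset of $F_0$ contains some $a\in\bigcup_nA_n$, and hence contains $A(a,n)$ for all large $n$. It is therefore not δ-small.

Let $K$ be the projection of $F_0$ on $B^*$. Given $x$, choose $(p,v)\in F_0$ with $f(x)=\langle p,x\rangle$. Suppose that the inequality in (2.6) fails. Then there are $\varepsilon\ge0$, $x^*\in\partial^F_\varepsilon f(x)$ and $\eta>0$ with $\langle x^*-p,v\rangle>\varepsilon+2\eta-\delta$. Take $r$ as in (2.1). The set

$$\{(q,u)\in F_0\mid\langle q,x\rangle<f(x)+\eta r,\ \ \langle x^*-q,u\rangle>\varepsilon+2\eta-\delta\}$$

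contains $(p,v)$. It is relatively open because the pairing is continuous on $P$. By Lemma 2.9 it satisfies (2.8) with $z^*=x^*$, a contradiction.

Finally, $f(x+h)-f(x)\le\langle p,h\rangle$ for all $h$. Hence $p$ is the only possible Dini subgradient at $x$, and (2.6) excludes it from $\partial^\Sigma f(x)$. The same inequality gives $f^\flat(x;-v)\le-\langle p,v\rangle$. Adding this to (2.6) yields (2.7). ■

### 2.3. *The exact range of the calculus*

THEOREM 2.11. For a separable Banach space $X$, the following are equivalent:

(a) the unit sphere of $X$ is weakly metrizable;

(b) the sum rule of Theorem 2.6 holds for $\partial^S$;

(c) the mean-value inequality of Theorem 2.7 holds for $\partial^S$;

(d) formula (2.5), with $\Sigma=S$, holds for every locally Lipschitz function;

(e) every concave Lipschitz function $f$ has a point where $\partial^Sf$ is nonempty.

*Proof.* By Lemma 2.3 and Section 2.1, (a) implies (b), (c) and (d), and (d) implies (e). If (a) fails, Theorem 2.10 gives a concave Lipschitz function $f$ with $\partial^Sf$ empty everywhere. It violates (c), (d) and (e). Taking $g=-f$ and $x^*=0$ shows that it also violates (b). ■

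For a single direction, the result can be stated entirely in terms of $\hat\partial_\varepsilon$.

THEOREM 2.12. Let $X$ be separable and $v\in S$. The following are equivalent:

(a) $v$ has a countable base of weak neighbourhoods in $B$;

(b) every lower semicontinuous $f$ such that

$$\langle x^*,v\rangle\le\varepsilon\qquad\text{for all }\varepsilon>0,\ x\in X,\ x^*\in\hat\partial_\varepsilon f(x)\tag{2.9}$$

satisfies $f(x+tv)\le f(x)$ for all $x\in X$ and $t\ge0$;

(c) assertion (b) holds for concave Lipschitz functions.

*Proof.* Condition (2.9) is equivalent to $f^\flat(\cdot\,;v)\le0$ on $\operatorname{Dom}f$. Assume (a), and suppose $f(a+tv)>f(a)$ with $t>0$. Theorem 2.7 with $\Sigma=\{v\}$ gives $x$ and $p\in\partial^\Sigma f(x)$ such that $0<\langle p,v\rangle\le f^\flat(x;v)$. This proves (b), which contains (c).

If (a) fails, take $K$, δ and $f$ from Theorem 2.10 with $\Sigma=\{v\}$. Let $m:=\max_{p\in K}\langle p,v\rangle$, and choose $e^*$ with $\langle e^*,v\rangle=1$. The function $g:=f-(m-\delta)e^*$ satisfies (2.9), although $g(0)-g(-v)=\delta$. ■

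Recall that a norm is *Kadec* if the weak and norm topologies agree on its unit sphere. The usual norm of $\ell^1(\Gamma)$ and all locally uniformly rotund norms are Kadec.

COROLLARY 2.13. Every separable Banach space has an equivalent norm for which the assertions of Theorem 2.11 hold. They hold for every equivalent norm if and only if the space is Asplund.

*Proof.* A separable space has an equivalent locally uniformly rotund norm, by Kadec's theorem ([7], Chapter II). If $X^*$ is separable, all bounded subsets of $X$ are weakly metrizable. Otherwise write $X=\mathbb Rv\oplus H$, with $H$ a closed hyperplane, and use the norm $tv+h\mapsto\max(|t|,\|h\|)$. Its sphere contains $v+(B\cap H)$, which is not weakly metrizable because $H^*$ is nonseparable. ■

On $\ell^1$ one value of ε suffices for a given Lipschitz function, and the threshold can be computed. Let $\partial^A$ be Ioffe's approximate subdifferential. For Lipschitz functions on a separable space it has a closed graph and satisfies

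$$\partial^Af(x)=\limsup_{y\to x}\partial^{\rm Dini}f(y),\qquad\partial^A(f+g)(x)\subset\partial^Af(x)+\partial^Ag(x);$$

see [8, 19]. We obtain the following analogue of Proposition 2.9 of [3].

PROPOSITION 2.14. If $f:\ell^1\to\mathbb R$ is $L$-Lipschitz and $\varepsilon\ge L$, then

$$\hat\partial_\varepsilon f(x)=\partial^Af(x)+\varepsilon B^*\qquad\text{for all }x.$$

If $0\le\varepsilon<L$, then $\hat\partial_\varepsilon(-L\|\cdot\|)$ is empty everywhere.

*Proof.* An element of $\partial^F_\varepsilon f(y)$ is a Fréchet subgradient of $f+\varepsilon\|\cdot-y\|$ at $y$, so it belongs to $\partial^Af(y)+\varepsilon B^*$. Passing to weak\* limits along subsequences gives one inclusion.

Let $P_n$ be the projection on the first $n$ coordinates, and let $p\in\partial^{\rm Dini}f(y)$ and $b^*\in B^*$. Dini and Fréchet subgradients coincide in finite dimension, and $\|h\|=\|P_nh\|+\|h-P_nh\|$. Therefore

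$$f(y+h)\ge f(y+P_nh)-L\|h-P_nh\|\ge f(y)+\langle p+\varepsilon b^*,P_nh\rangle-\varepsilon\|h\|-o(\|h\|).$$

Thus $P_n^*(p+\varepsilon b^*)\in\partial^F_\varepsilon f(y)$. Now let $y_n\to x$, and let $p_n\in\partial^{\rm Dini}f(y_n)$ converge weak\* to $q$. Then $P_n^*(p_n+\varepsilon b^*)$ converges weak\* to $q+\varepsilon b^*$. This gives the other inclusion.

For $f=-L\|\cdot\|$, add the inequalities (2.1) for $h=\pm re_n$, where $\{e_n\}$ is the unit vector basis, and let $n\to\infty$. We obtain $L\le\varepsilon+\eta$ for every $\eta>0$. ■

*Remark 2.15.* (1) The last example shows that formula (2.20) of [3], which recovers $\partial^\uparrow f$ from $\bigcap_{\varepsilon>0}\hat\partial_\varepsilon f$, does not extend to all separable spaces, contrary to Remark 2.13 there. Formula (2.5) replaces it.

(2) Separability is needed in Theorem 2.11. For uncountable Γ the sphere of $\ell^1(\Gamma)$ is weakly metrizable, but $-\|\cdot\|$ has no Dini subgradient.

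## 3. ε-MONOTONICITY AND CONVEXITY

From now on $X$ need not be separable. Following [3], an operator $A:X\rightrightarrows X^*$ is *ε-monotone* if

$$\langle x^*-y^*,x-y\rangle\ge-2\varepsilon\|x-y\|\qquad\text{whenever }x^*\in A(x),\ y^*\in A(y).$$

A function $f$ is *ε-convex* if, for all $x,y\in X$ and $\lambda\in\,]0,1[$,

$$f(\lambda x+(1-\lambda)y)\le\lambda f(x)+(1-\lambda)f(y)+\varepsilon\lambda(1-\lambda)\|x-y\|.$$

In any Banach space, $\hat\partial_\varepsilon f$ is ε-monotone when $f$ is convex and lower semicontinuous ([3], Proposition 3.8). We study the converse.

*Definition 3.1.* The space $X$, with its given norm, has *property* (M) if every lower semicontinuous function $f$ such that $\hat\partial_\varepsilon f$ is ε-monotone for all $\varepsilon>0$ is convex.

We need a separable reduction of the kind used by Fabian [1], and we include its proof.

LEMMA 3.2. Given $f$ and $a,b\in\operatorname{Dom}f$, there is a closed separable subspace $Y\ni a,b$ with the following property. If $x\in Y$, $y^*\in\partial^F_\alpha(f|_Y)(x)$ and $\varepsilon>\alpha$, then $y^*$ extends to an element of $\partial^F_\varepsilon f(x)$.

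*Proof.* For $x,v\in X$, positive numbers $\varepsilon,M,\lambda_1,\dots,\lambda_m$, and $y_1,\dots,y_m\in\operatorname{Dom}f$, consider

$$J:=\sum_i\lambda_i\big(f(y_i)+\varepsilon\|y_i-x\|\big)+M\Big\|v-\sum_i\lambda_i(y_i-x)\Big\|.$$

By repeatedly adjoining minimizing sequences, construct a countable $\mathbb Q$-linear set $D\ni a,b$ with the following property. For $x,v\in D$ and positive rational $\varepsilon,M,\lambda_i,r$, the infimum of $J$ subject to $\|y_i-x\|<r$ is unchanged when the $y_i$ are restricted to $D$.

Put $Y:=\overline D$. The same property holds for all $x,v\in Y$. Indeed, $J$ is Lipschitz in $(x,v)$, uniformly in the $y_i$. Moreover, any finite subset of the open ball of centre $x$ and radius $r$ lies in a smaller open ball, contained in the first, with rational radius and with centre in $D$ arbitrarily close to $x$.

Now take $x,y^*,\alpha,\varepsilon$ as in the statement. We may assume that ε is rational. Choose positive rationals $M\ge\|y^*\|$ and $r$ such that

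$$\langle y^*,y-x\rangle\le f(y)-f(x)+\varepsilon\|y-x\|\qquad\text{for }y\in Y,\ \|y-x\|<r.$$

For $v\in X$, let $q(v)$ be the infimum of $J-\sum_i\lambda_if(x)$ over all finite, possibly empty, families of $\lambda_i>0$ and $y_i\in\operatorname{Dom}f$ with $\|y_i-x\|<r$.

When $v\in Y$, it is enough to use rational $\lambda_i$ and $y_i\in D$, so $q(v)\ge\langle y^*,v\rangle$. In particular $q(0)=0$, and then $|q|\le M\|\cdot\|$. Rescaling and concatenating families shows that $q$ is sublinear. By the Hahn–Banach theorem, $y^*$ has an extension $x^*\le q$. Since $q(y-x)\le f(y)-f(x)+\varepsilon\|y-x\|$ whenever $\|y-x\|<r$, we have $x^*\in\partial^F_\varepsilon f(x)$. ■

THEOREM 3.3. Suppose that every closed separable subspace of $X$ has a weakly metrizable unit sphere. Let $f$ be lower semicontinuous and $\gamma\ge0$. If $\hat\partial_\varepsilon f$ is $(\varepsilon+\gamma)$-monotone for arbitrarily large ε, then $f$ is $2\gamma$-convex. In particular, $X$ has property (M).

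*Proof.* Let $x^*\in\partial^F_\alpha f(x)$ and $y^*\in\partial^F_\beta f(y)$. Choose $\varepsilon\ge\max(\alpha,\beta)$ for which the hypothesis holds, and $e^*\in B^*$ with $\langle e^*,y-x\rangle=\|y-x\|$. By (2.2),

$$x^*+(\varepsilon-\alpha)e^*\in\partial^F_\varepsilon f(x),\qquad y^*-(\varepsilon-\beta)e^*\in\partial^F_\varepsilon f(y).$$

Consequently

$$\langle x^*-y^*,y-x\rangle\le(\alpha+\beta+2\gamma)\|y-x\|.\tag{3.1}$$

Suppose that $f$ is not $2\gamma$-convex. Then there are distinct $a,b\in\operatorname{Dom}f$, a point $c=\lambda a+(1-\lambda)b$ with $0<\lambda<1$, and a real number $r$ such that

$$f(c)>r>\lambda f(a)+(1-\lambda)f(b)+2\gamma\lambda(1-\lambda)\|a-b\|.$$

Inequality (3.1) passes to the restriction of $f$ to the subspace of Lemma 3.2. We may thus assume that $X$ is separable, so that Theorem 2.7 applies with $\Sigma=S$. Taking suprema in (3.1) gives

$$\langle p-q,y-x\rangle\le2\gamma\|y-x\|\qquad\text{for }p\in\partial^Sf(x),\ q\in\partial^Sf(y).\tag{3.2}$$

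Put $s:=(r-f(a))/\|c-a\|$ and $t:=(r-f(b))/\|c-b\|$. Then $s+t>2\gamma$. Theorem 2.7 on $[a,c]$ gives $x_n\to x\in[a,c[$ and $p_n\in\partial^Sf(x_n)$. Since $b-x$ is a positive multiple of $c-a$, (2.4) implies

$$\liminf s_n\ge s,\qquad\text{where }s_n:=\frac{\langle p_n,b-x_n\rangle}{\|b-x_n\|}.$$

Write $c=\mu x+(1-\mu)b$ with $0<\mu<1$, and set

$$c_n:=\mu x_n+(1-\mu)b,\qquad t_n:=\frac{r-f(b)}{\|c_n-b\|}.$$

Since $c_n\to c$, we can fix $n$ with $f(c_n)>r$ and $s_n+t_n>2\gamma$.

Theorem 2.7 on $[b,c_n]$ gives $y_k\to y\in[b,c_n[$ and $q_k\in\partial^Sf(y_k)$ such that

$$\liminf_k\langle q_k,x_n-y_k\rangle\ge t_n\|x_n-y\|.$$

Also $\langle p_n,y_k-x_n\rangle\to s_n\|y-x_n\|$, and $y\ne x_n$. Adding these two relations contradicts (3.2). ■

*Remark 3.4.* (1) The theorem applies to every Kadec norm, as well as to Asplund spaces, which are the setting of the earlier results. The constant $2\gamma$ is optimal, as $f(x)=-\gamma|x|$ on $\mathbb R$ shows.

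(2) In a non-Asplund space no bounded range of ε suffices for all $f$, because a negative multiple of a rough norm makes all the corresponding operators empty.

(3) For the class of $L$-Lipschitz functions on $\ell^1$, the ε-monotonicity of the single operator $\hat\partial_\varepsilon f$ forces convexity if and only if $\varepsilon\ge L$. Indeed, for $\varepsilon\ge L$ Proposition 2.14 shows that $\partial^Af$ is monotone, so (3.2) holds with $\gamma=0$. For $\varepsilon<L$ the function $-L\|\cdot\|$ is a counterexample.

We turn to the obstructions. Property (M) passes to closed subspaces, as one sees by extending functions by $+\infty$. It fails whenever some nonconvex lower semicontinuous function satisfies

$$\partial^F_\varepsilon f(x)\subset\varepsilon B^*\qquad\text{for all }x\in X,\ \varepsilon>0.\tag{3.3}$$

In that case $\hat\partial_\varepsilon f$ also takes its values in $\varepsilon B^*$, and is therefore ε-monotone. The first obstruction is the failure, in the dual, of the ball-covering property of Cheng [15].

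PROPOSITION 3.5. If $X$ is separable and has property (M), then the unit sphere of $X^*$ is covered by countably many closed balls that do not contain the origin.

*Proof.* Suppose not. Remove from the dual sphere all relatively weak\* open sets that admit such a cover. As in Theorem 2.10, the remainder $K$ is nonempty, and no nonempty relatively weak\* open subset of $K$ lies in a closed ball missing the origin. By Lemma 2.9, $f:=\inf_{q\in K}\langle q,\cdot\rangle$ satisfies (3.3). The set $K$ is not a singleton, so the concave function $f$ is not convex. ■

The next examples use the localization familiar from the Daugavet property [20].

PROPOSITION 3.6. For a compact Hausdorff space $K$, the space $C(K)$ has property (M) if and only if $K$ is scattered. For a σ-finite measure μ, the space $L^1(\mu)$ has property (M) if and only if μ is purely atomic. In the remaining cases there is a concave 1-Lipschitz counterexample.

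*Proof.* If $K$ is scattered, $C(K)$ is Asplund [7]. If μ is purely atomic, the norm of $L^1(\mu)$ is Kadec. Theorem 3.3 applies in both cases.

Otherwise we find a nonzero seminorm $N\le\|\cdot\|$ such that, for all $x\in X$, $x^*\in X^*$ and $r,\eta>0$, some $h\in B$ satisfies

$$\langle x^*,h\rangle\ge\|x^*\|-\eta,\qquad N(x+rh)\ge N(x).\tag{3.4}$$

If $x^*\in\partial^F_\varepsilon(-N)(x)$, inserting $rh$ in (2.1) then gives $\|x^*\|\le\varepsilon+2\eta$. Thus $-N$ satisfies (3.3).

In $C(K)$, take a nonempty closed set $Q\subset K$ without isolated points, and put $N(x):=\max_Q|x|$. Choose $u\in B$ with $\langle x^*,u\rangle\ge\|x^*\|-\eta/2$. Infinitely many points $s\in Q$ satisfy $|x(s)|>N(x)-r$. By regularity of the measure $x^*$, one of them has an open neighbourhood $O$ with $|x^*|(O)<\eta/4$. Let $\chi:K\to[0,1]$ be continuous, zero outside $O$, and equal to 1 at $s$. Choose $\sigma=\pm1$ with $\sigma x(s)=|x(s)|$. Then $h:=(1-\chi)u+\sigma\chi$ satisfies (3.4).

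In $L^1(\mu)$, let $A$ be the nonatomic part and put $N(x):=\int_A|x|\,d\mu$. There is a set $E$ of finite positive measure on which $|x^*|>\|x^*\|-\eta$, and which either misses $A$ or lies in $A$. In the second case, shrink it so that $\int_E|x|\,d\mu\le r/2$. Then $h:=\operatorname{sgn}(x^*)1_E/\mu(E)$, with $\operatorname{sgn}0:=1$, satisfies (3.4). ■

For $C[0,1]$ and $L^1[0,1]$, an equivalent Kadec norm restores property (M). Our last example shows that renorming does not always help. The first part of its proof adapts Lindenstrauss's argument that $\ell^\infty$ has no equivalent locally uniformly rotund norm (see [7], Section II.7).

THEOREM 3.7. No Banach space containing an isomorphic copy of $\ell^\infty$ has property (M).

*Proof.* It suffices to consider $\ell^\infty$ with an arbitrary equivalent norm $\|\cdot\|$. We shall embed $E:=C[0,1]$ in it so that the induced norm fails (M).

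Let $t_0=0,t_1=1,t_2,\dots$ be distinct and dense in $[0,1]$. For $n\ge1$ choose $a_n\in E$, piecewise affine with nodes among $t_0,\dots,t_n$, with $\|a_n\|_\infty=1$. Make the choice so that every function of supremum norm one is a cluster point of $\{a_n\}$. Choose $a_n^*=\pm\delta_{t_i}$, with $i\le n$, such that $\langle a_n^*,a_n\rangle=1$.

We construct infinite sets $\mathbb N=M_0\supset M_1\supset\cdots$ and, for $k\in M_{n-1}\setminus M_n$, functionals $e_k^*\in[-1,1]\,a_n^*$. At stage $n$ put

$$C_n:=\{u\in\ell^\infty\mid\|u\|_\infty\le1,\ u(k)=\langle e_k^*,a_n\rangle\text{ for }k\notin M_{n-1}\},\qquad s_n:=\sup_{u\in C_n}\|u\|.$$

Choose $u_n\in C_n$ and a linear functional $\mu_n\le\|\cdot\|$ with $\langle\mu_n,u_n\rangle>s_n-1/n$.

Split $M_{n-1}$ into infinitely many infinite sets. The restrictions of $\mu_n$ to the vectors supported on these sets have summable norms. Hence one of the sets, say $M_n'$, satisfies

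$$|\langle\mu_n,u\rangle|\le\|u\|_\infty/n\qquad\text{for every }u\text{ supported on }M_n'.$$

Let $k_n:=\min M_n'$ and $M_n:=M_n'\setminus\{k_n\}$. Define

$$e_{k_n}^*:=a_n^*,\qquad e_k^*:=u_n(k)\,a_n^*\quad\text{for }k\in M_{n-1}\setminus M_n'.$$

Since $\min M_n$ increases strictly, every $e_k^*$ is eventually defined. Put $Ta:=(\langle e_k^*,a\rangle)_k$. We have $\|Ta\|_\infty\le\|a\|_\infty$ and $\|Ta_n\|_\infty=1$ for all $n$. Thus $T$ is an isometry for the supremum norms. Equip $E$ with the equivalent norm $\|a\|:=\|Ta\|$.

The vector $Ta_n-u_n$ is supported on $M_n'$ and has supremum norm at most 2. Therefore $\|a_n\|\ge\langle\mu_n,Ta_n\rangle\ge s_n-3/n$. If $\|h\|_\infty\le1$ and $h$ agrees with $a_n$ at $t_0,\dots,t_n$, then $Th\in C_n$, and so

$$\|h\|\le\|a_n\|+3/n.\tag{3.5}$$

Consider $f:=-\|\cdot\|_\infty$ on $(E,\|\cdot\|)$, and let $x^*\in\partial^F_\varepsilon f(x)$. Fix $n$ and $\eta>0$. Choose $r>0$ so that the inequality in (2.1) holds for all increments of supremum norm at most $r$. As in the proof of Proposition 3.6, modify $a_n$ near a point $s$ with $|x(s)|>\|x\|_\infty-r$, this time on a neighbourhood that avoids $t_0,\dots,t_n$. This gives $h$ with $\|h\|_\infty\le1$ that satisfies (3.5) and

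$$\langle x^*,h\rangle\ge\langle x^*,a_n\rangle-\eta,\qquad\|x+rh\|_\infty\ge\|x\|_\infty.$$

Inserting $rh$ in (2.1), we obtain

$$\langle x^*,a_n\rangle-\eta\le(\varepsilon+\eta)(\|a_n\|+3/n).$$

Let $\eta\downarrow0$, and then pass to the cluster points of $\{a_n\}$. It follows that $\langle x^*,a\rangle\le\varepsilon\|a\|$ for every $a\in E$. Thus $f$ satisfies (3.3), and the closed subspace $T(E)$ fails (M). ■

For σ-order complete lattices this settles the question up to renorming.

COROLLARY 3.8. A σ-order complete Banach lattice has an equivalent norm with property (M) if and only if it contains no isomorphic copy of $\ell^\infty$.

*Proof.* Necessity is Theorem 3.7. A σ-order complete Banach lattice without a copy of $\ell^\infty$ is order continuous ([21], Section 1.a). Every order continuous Banach lattice has an equivalent locally uniformly rotund norm [22], and Theorem 3.3 applies to that norm. ■
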